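# A Waiting-Time Proof for Infinitely Many-Armed Bandits with Unknown Value Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bandit problem with an unlimited supply of arms, whose values are i.i.d. and are observed exactly at the first pull. David and Shimkin proved that, under a doubling condition on the tail of the value distribution, an algorithm that does not know this distribution has optimal regret up to a logarithmic factor. We give a short proof of their theorem, for the same algorithm, under the same hypothesis, and with smaller constants. Its probabilistic ingredients are the mean of a geometric variable and one exact probability for uniform order statistics. We also treat their algorithm for non-retainable arms, and derive the accompanying lower bound in a few lines.

## 1 Introduction

An agent plays for $n$ rounds. In each round it either draws a new arm from an infinite pool or replays an old one, and it collects the value of that arm. The values are independent samples from an unknown distribution. Regret is measured against the top of the support, which is also unknown, so the agent must decide from the sample alone when further search no longer pays.

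David and Shimkin [3] proposed to end the search once the largest observed values are close together. Their main result [3, Theorem 4] bounds the regret of this rule by $O(\ln(n)/\epsilon^*(n))$, where $1/\epsilon^*(n)$ is the order of their lower bound. Their proof traps the stopping time between two deterministic sample sizes. It uses two tail inequalities for order statistics, proved in a separate report, and an auxiliary version of $\epsilon^*(n)$ that requires a case analysis. It also needs a second batch of arms, whose values are independent of the stopping time.

The proof given here uses none of these, and it never bounds the stopping time from below. Call an arm *good* if it belongs to the top $\epsilon^*(n)$ fraction of the pool. Both parts of the regret are bounded by waiting times for good arms.

- **Cost of searching.** Once logarithmically many good arms have appeared, the largest values are close together. This bounds the length of the search.
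- **Cost of committing.** If a good arm has appeared, committing is cheap. Otherwise, the search was shorter than the wait for the first good arm. With high probability, the stopping test bounds the cost of committing by a multiple of the search length, and hence by the same multiple of this wait.

Infinitely many arms with noisy rewards were studied by Berry et al. [1] and Wang et al. [7]. For exact rewards, the sequel [4] to [3] gives a different algorithm that attains the order of the lower bound. To our knowledge, that algorithm is tuned using the tail, and the unknown-tail theorems of [3] have no proofs besides the original ones. Our comparison is with the text of [3]; we have not consulted its companion report or the full text of [4].

Two of our tools are classical. Representing arms by uniform ranks is the usual quantile transform, which is used for this type of bandit in, for example, [6]. Bounding the distance to the endpoint of a distribution by a spacing of extreme observations is a familiar idea in extreme value statistics; see Cooke [2] and de Haan [5]. Our contribution is the comparison with waiting times.

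Section 2 fixes the model, and Sect. 3 gives the lower bound. The main theorem is proved in Sect. 4.1, which depends only on Sect. 2. Section 4.2 handles non-retainable arms, and Sect. 5 concludes.

## 2 Model Formulation

Each new arm has a value in $[0,1]$, which is an independent copy of a random variable $\boldsymbol\mu$. The arm pays this value at every pull. Let $\mu^*$ be the maximum of the support of $\boldsymbol\mu$. The *loss* of an arm is $\mu^*$ minus its value.

**Definition 1.** *Let $R$ be the total loss of the $n$ pulls. Then $\mathit{regret}(n)=E[R]$.*

We use the following notation from [3].

- The upper quantiles are $\mu^*_\epsilon=\sup\{x:P(\boldsymbol\mu\ge x)\ge\epsilon\}$ for $0<\epsilon\le1$, and $\mu^*_0=\mu^*$.
- The *tail function* is $D(\epsilon)=\mu^*-\mu^*_\epsilon$. It is non-decreasing, with values in $[0,1]$.
- The critical fraction is $\epsilon^*(n)=\sup\{\epsilon\in(0,1]:nD(\epsilon)\le1/\epsilon\}$, which is at least $1/n$. We abbreviate $L=1/\epsilon^*(n)$.

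The hypothesis of [3], which is needed only in Sect. 4, is the following.

**Assumption 1.** *There is $C>0$ such that $D(2\epsilon)\ge(1+C)D(\epsilon)$ for all $0\le\epsilon\le\frac12$.*

**Ranks.** The function $x\mapsto P(\boldsymbol\mu\ge x)$ is non-increasing and left-continuous. So for $0<u<1$, we have $\mu^*_u\ge x$ exactly when $u\le P(\boldsymbol\mu\ge x)$. Hence $\mu^*_U$ has the law of $\boldsymbol\mu$ when $U$ is uniform on $(0,1)$, even if that law has atoms. We may therefore take the loss of the $i$-th new arm to be $D(U_i)$, where the *ranks* $U_1,U_2,\dots$ are independent and uniform. Write $U_{K:j}$ for the $j$-th smallest of $U_1,\dots,U_K$.

**Good arms.** An arm is *good* if its rank is less than $\epsilon^*(n)$. By monotonicity of $D$ and the definition of $\epsilon^*(n)$,

$$nD(u)\le L\qquad\text{for all }u<\epsilon^*(n).\tag{1}$$

Let $T_j$ be the index of the $j$-th good arm. It is a sum of $j$ geometric variables of mean $L$, so

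$$E[T_j]=jL.\tag{2}$$

## 3 Lower Bound

We first show that $L$ is the right benchmark. As in [3,7], the reason is that an algorithm must either draw many arms or risk missing all of the best ones.

**Theorem 1.** *Let $\Delta=\mu^*-E[\boldsymbol\mu]$. Every algorithm satisfies*

$$\mathit{regret}(n)\ge\frac{\Delta}{1+\Delta}\cdot\frac1{\epsilon^*(n)}.$$

The coefficient is at least $\Delta/2$, whereas that of [3, Theorem 1] is at most $\Delta/8$.

*Proof.* If $\epsilon^*(n)=1$, the first pull already gives the bound. Otherwise, fix $\epsilon\in(\epsilon^*(n),1]$, so that $nD(\epsilon)>1/\epsilon$. Let $M$ be the number of arms drawn. The event $\{M\ge i\}$ is independent of $U_i$. Summing over $i$ shows that $\mathit{regret}(n)\ge\Delta E[M]$, and that an arm of rank below $\epsilon$ is drawn with probability at most $\epsilon E[M]$. If no such arm is drawn, then $R\ge nD(\epsilon)>1/\epsilon$. Thus also

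$$\mathit{regret}(n)\ge\frac1\epsilon-E[M].$$

Eliminating $E[M]$ gives $(1+\Delta)\,\mathit{regret}(n)\ge\Delta/\epsilon$. Now let $\epsilon\downarrow\epsilon^*(n)$. □

## 4 Unknown Tail Function

Both unknown-tail algorithms of [3] start with the same search. Given a horizon $n>1$ and parameters $A,N\ge2$, put

$$a=A\ln(n),\qquad m=\lceil5a\rceil,\qquad N_0=\lceil Na\rceil.$$

For $K\ge m$, the agent observes the gap between the largest and the $m$-th largest of the first $K$ values, namely

$$\Psi(K)=D(U_{K:m})-D(U_{K:1}).$$

The search ends at

$$\tau=\min\{K\ge\max(N_0,m):\ n\Psi(K)<K/a\}.\tag{3}$$

The restriction $K\ge m$ is implicit in [3], since the gap is undefined before then. We define $\tau$ on the whole infinite sequence of ranks. Play is simply cut off after round $n$.

### 4.1 Retainable Arms

**Algorithm 1 (UT&RA, from [3]).** The parameters are $n>1$, $N\ge2$ and $A\ge2$.

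1. Draw new arms until time $\tau$.
2. Draw a second batch of $\tau$ new arms.
3. Play the best observed arm in all remaining rounds.

**Theorem 2.** *Under Assumption 1, for every $n>1$, Algorithm 1 satisfies*

$$\mathit{regret}(n)\le\Big(12a+3+\frac1{aC}\Big)\frac1{\epsilon^*(n)}+2Na+1.\tag{4}$$

The bound of [3, Theorem 4] is

$$\Big(20a+\frac1{\min(1,C)}\Big)\frac1{\epsilon^*(n)}+c_A(n),$$

where the term $c_A(n)$, specified for $n\ge10$ in [3, Eq. (30)], lies between $2Na+4$ and $2N_0+9$. Since $a\ge2\ln2>1$, inequality (4) implies that bound for every $C>0$.

*Proof.* **Cost of searching.** Let $\sigma=T_m+\lfloor a(N+L)\rfloor$. This integer is at least $\max(N_0,m)$ and exceeds $aL$. The first $\sigma$ arms include $m$ good ones, so (1) gives

$$n\Psi(\sigma)\le nD(U_{\sigma:m})\le L<\sigma/a.$$

Thus $\tau\le\sigma$, and by (2),

$$E[\tau]\le E[\sigma]\le Na+(6a+1)L.\tag{5}$$

**An exceptional event.** Let $B$ be the event that $U_{K:1}>\frac12U_{K:m}$ for some $m\le K\le n$. Fix $K$. Given $U_{K:m}=u$, the $m-1$ smaller ranks are distributed as an ordered sample of independent uniform variables on $(0,u)$. All of them exceed $u/2$ with probability $2^{1-m}$. Since $2^m\ge2^{10\ln n}\ge n^6$, a union bound gives

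$$nP(B)\le n^2\,2^{1-m}\le\tfrac18.\tag{6}$$

**Cost of committing.** Suppose that $\tau\le n$ and that $B$ does not occur. Then $2U_{\tau:1}\le U_{\tau:m}\le 1$, so Assumption 1 gives $\Psi(\tau)\ge C\,D(U_{\tau:1})$. By (3),

$$nD(U_{\tau:1})\le\frac{\tau}{aC}.\tag{7}$$

If $\tau<T_1$, the right side is at most $T_1/(aC)$. If $\tau\ge T_1$, the left side is at most $L$, by (1). In both cases, $nD(U_{\tau:1})\le L+T_1/(aC)$.

Steps 1 and 2 lose at most $2\tau$, and step 3 loses at most $nD(U_{\tau:1})$. Therefore

$$R\le2\tau+L+\frac{T_1}{aC}+n\mathbf 1_B.$$

This also holds when $\tau>n$ or $B$ occurs, because $R\le n$. Taking expectations and using (2), (5) and (6) gives (4). □

*Remark 1.* The second batch enters the proof only as a cost. If step 2 is deleted, the same proof gives the bound $\big(6a+2+\frac1{aC}\big)L+Na+1$.

### 4.2 Non-retainable Arms

In this variant, an arm disappears as soon as the agent switches away from it. The second batch now serves to set an acceptance threshold. Let $r=\lceil3a/10\rceil$.

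**Algorithm 2 (UT&NA, from [3]).** The parameters are $n>1$, $N\ge10$ and $A\ge4$.

1. Draw new arms until time $\tau$.
2. Draw a second batch of $\tau$ new arms, and take its $r$-th largest value as the threshold.
3. Draw new arms until one has a value at or above the threshold.
4. Play that arm in all remaining rounds.

The notation of [3] does not specify which batch supplies the threshold. Remark 2 covers the other readings.

**Theorem 3.** *Under Assumption 1, for every $n>1$, Algorithm 2 satisfies*

$$\mathit{regret}(n)\le\Big(12a+35+\frac2{5C}\Big)\frac1{\epsilon^*(n)}+2Na+5N+1.\tag{8}$$

This implies [3, Theorem 5], where the coefficient is $20a+140+1/\min(1,C)$ and the additive term is bounded by $2N_0+14N+13$ for $A\ge7$ and $n\ge100$.

*Proof.* We may assume that $n>2Na$, since $R\le n$. Then $n>80\ln2>55$, so $a>10$. Consequently,

$$a/5\le r-1\le3a/10\qquad\text{and}\qquad r\le2a/5.$$

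Generate steps 1, 2 and 3 from three independent sequences of ranks, and use primes for the second sequence. The threshold arm has rank $W=U'_{\tau:r}$.

**Cost of step 3.** Let $Y$ be the length of this step, ignoring the horizon. Any arm of rank at most $W$ ends the step, so $E[Y]\le E[1/W]$. The $r$-th smallest of $K$ uniform variables has the $\mathrm{Beta}(r,K-r+1)$ law, and its reciprocal has mean $K/(r-1)$. Since $\tau$ is independent of the second sequence, (5) gives

$$E[Y]\le\frac{E[\tau]}{r-1}\le\frac{E[\sigma]}{r-1}\le5N+31L.\tag{9}$$

**A second exceptional event.** Let $B'$ be the event that $U'_{K:r}>U_{K:m}$ for some $m\le K\le n$. Fix $K$, and sort the first $K$ ranks of both sequences together. If $U'_{K:r}>U_{K:m}$, then at least $m$ of the lowest $m+r-1$ positions belong to the first sequence. Any $m$ prescribed positions do so with probability $\prod_{i=0}^{m-1}\frac{K-i}{2K-i}\le2^{-m}$. Hence

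$$P(U'_{K:r}>U_{K:m})\le\binom{m+r-1}{m}2^{-m}\le4^{r-1}\big(\tfrac23\big)^m\le\Big(4^{3/10}\big(\tfrac23\big)^5\Big)^a\le e^{-a}.$$

The second inequality holds because $\binom{m+r-1}{m}(\frac34)^m(\frac14)^{r-1}$ is a binomial probability, and so is at most 1. Summing over $K$ gives $nP(B')\le n^{2-A}\le\frac14$.

**Cost of committing.** Suppose that $\tau\le n$ and that neither $B$ nor $B'$ occurs. By (3) and (7),

$$nD(W)\le nD(U_{\tau:m})=n\Psi(\tau)+nD(U_{\tau:1})\le\Big(1+\frac1C\Big)\frac\tau a.$$

Either $\tau<T'_r$, or the threshold arm is good and (1) applies. In both cases,

$$nD(W)\le L+\Big(1+\frac1C\Big)\frac{T'_r}a.\tag{10}$$

The accepted arm has loss at most $D(W)$. Using $R\le n$ in the excluded cases, we always have

$$R\le2\tau+Y+L+\Big(1+\frac1C\Big)\frac{T'_r}a+n\mathbf 1_{B\cup B'}.$$

Take expectations. The bounds (5), (6) and (9), together with $nP(B')\le\frac14$ and $E[T'_r]=rL\le2aL/5$, give (8). □

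*Remark 2.* Suppose instead that the threshold is the $r$-th largest value of the first batch, or of both batches together. Its rank $W$ then satisfies $W\le U_{\tau:r}\le U_{\tau:m}$, so (10) holds with $T_r$ in place of $T'_r$. It remains to replace (9).

Since $\tau\le\sigma$, we have $W\ge W_0$, where $W_0$ is the $r$-th smallest of $U_1,\dots,U_\sigma,U'_1,\dots,U'_\sigma$. Condition on which arms of the two sequences are good. This determines $\sigma$ and the number $G\ge m$ of good arms in this list, and it leaves their ranks independent and uniform on $(0,1/L)$. The beta formula gives $E[1/W_0]=L\,E[G]/(r-1)$. Also $E[G]=2E[\sigma]/L$, because $\{\sigma\ge i\}$ is independent of $(U_i,U'_i)$. Hence

$$E[Y]\le\frac{2E[\sigma]}{r-1}\le10N+62L.$$

So (8) holds with $66$ in place of $35$ and $10N$ in place of $5N$, which still implies [3, Theorem 5].

## 5 Conclusion

The unknown-tail guarantees of David and Shimkin follow from comparing their stopping time with the arrival times of good arms. For retainable arms, this comparison also divides the $1/C$ term by $A\ln(n)$ and shows that the second batch can be omitted. The argument relies on exact observation of the gap $\Psi$. A natural next question is under what further hypotheses a similar comparison works for noisy rewards.
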